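\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\x{{\mathbf x}}\def\y{{\mathbf y}}\def\z{{\mathbf z}}\def\w{{\mathbf w}}
\def\u{{\mathbf u}}\def\v{{\mathbf v}}\def\c{{\mathbf c}}\def\g{{\mathbf g}}
\def\h{{\mathbf h}}\def\q{{\mathbf q}}\def\p{{\mathbf p}}\def\s{{\mathbf s}}
\def\e{{\mathbf e}}
\newcommand{\mK}{\mathcal K}\newcommand{\mC}{\mathcal C}\newcommand{\mB}{\mathcal B}
\newcommand{\mS}{\mathcal S}\newcommand{\mD}{\mathcal D}\newcommand{\mX}{\mathcal X}
\newcommand{\R}{\mathcal R}\newcommand{\reals}{\mathbb R}\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\conv}{conv}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

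\title{Tight Complexities of Weak Proximal and\\ Sparse Projection Oracle Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex minimization under $\alpha$-quadratic growth when the feasible set is accessed through a $k$-fold sparse projection oracle, a strong form of weak proximal oracle (WPO). Garber recently proved deterministic lower bounds of $\Omega(\kappa/k)$ calls for smooth objectives with condition number $\kappa$, and $\Omega(\Lambda/k)$ calls for $G$-Lipschitz objectives, where $\Lambda=G^2/(\alpha\epsilon)$. His randomized bounds require $k=1$ and lose a logarithm. We prove that, for every $k$ and even for randomized methods, the complexities are $\Theta(\kappa\log(\Delta_0/\epsilon))$ and $\Theta(\Lambda)$, where $\Delta_0$ is the initial gap and $G$ is measured near the initial sublevel set. The existing WPO methods are thus optimal up to constants. A large $k$ does help once the feasible set is known to lie in a ball of radius $D$. With $\rho=D\sqrt{\alpha/\epsilon}$, we show that the deterministic complexities are then
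\[
\Theta\big(\sqrt\kappa\log\rho+\kappa\log(1+\rho/k)\big)
\qquad\text{and}\qquad
\Theta\big(\sqrt\Lambda+\Lambda\min\{1,\rho/k\}\big).
\]
Here both the lower bounds and the matching algorithm are new.
\end{abstract}

\section{Introduction}
Our starting point is the problem
\begin{equation}\label{eq:problem}
\min_{\x\in\reals^n}\{F(\x):=f(\x)+\R(\x)\},
\end{equation}
with $f$ finite and convex and $\R$ proper, closed and convex. Its solution set $\mX^*$ is nonempty, its optimal value is $F^*$, and for some $\alpha>0$ it has quadratic growth:
\[
F(\x)-F^*\ge\tfrac\alpha2\dist(\x,\mX^*)^2\qquad\text{for all }\x.
\]
We seek a point with $F(\x)-F^*\le\epsilon$. In the \emph{smooth case} $f$ is $\beta$-smooth. In the \emph{nonsmooth case} its subgradients have norm at most $G$ on a region specified in each statement. Norms are Euclidean, $\mB_D$ is the ball of radius $D$ around the origin, and
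\[
\kappa:=\beta/\alpha,\qquad \Lambda:=G^2/(\alpha\epsilon),\qquad \rho:=D\sqrt{\alpha/\epsilon}.
\]

When the solutions are sparse or have low rank, the proximal step for $\R$ can often be replaced by a much cheaper operation, such as a truncated SVD \cite{AHHL,GK}. Given $\y$ and $\eta>0$, a \emph{weak proximal oracle} (WPO) returns a point at which $\eta\norm{\cdot-\y}^2+\R(\cdot)$ is no larger than at any point of $\mX^*$. Starting from a point with gap at most $\Delta_0$, it is known that
\begin{equation}\label{eq:known}
O\Big(\kappa\log\frac{\Delta_0}{\epsilon}\Big)
\qquad\text{and}\qquad
O\Big(1+\Lambda+\log\Big(1+\log\Big(1+\frac{\alpha\Delta_0}{G^2}\Big)\Big)\Big)
\end{equation}
WPO calls suffice in the smooth and nonsmooth cases, respectively \cite[Theorems 7 and 8]{Garber}. In the second bound, $G$ bounds the subgradients on the sublevel set $\mathcal L_0:=\{F\le F^*+\Delta_0\}$.

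To prove that such methods cannot be accelerated, Garber \cite{Garber} used the following stronger oracle. A vertex means an extreme point.

\begin{definition}[$k$-fold sparse projection oracle \cite{Garber}]\label{def:oracle}
Let $\R$ be the indicator of a compact convex set $\mK$, and let $\mC_j$ be the set of convex combinations of at most $j$ vertices of $\mK$. Fix positive integers $s,k$ with $\mX^*\subseteq\mC_s$. On input $\y$, the oracle returns a point of $\mC_{sk}$ nearest to $\y$.
\end{definition}

This oracle is a WPO for every $k$. As in \cite{Garber}, the level $k$ belongs to the oracle and does not vary between calls. Garber showed that deterministic methods need $\Omega(\kappa/k)$ calls in the smooth case and $\Omega(\Lambda/k)$ calls in the nonsmooth case. For randomized methods and $k=1$ he obtained $\Omega(\kappa/\log\kappa)$ and $\Omega(\Lambda/\log\Lambda)$. To our knowledge these are the best lower bounds available. They fall short of \eqref{eq:known} in three ways: they decay with $k$, they lose a logarithm under randomization, and in the smooth case they do not grow with the accuracy. This leads to our question:
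\begin{center}
\textit{How many $k$-fold sparse projections are needed,\\ and when does a larger $k$ reduce this number?}
\end{center}

Our first answer is that, on the problem classes for which \eqref{eq:known} is stated, a larger $k$ never helps by more than a constant factor. For every $k$, randomized methods need $\Omega(\kappa\log(\Delta_0/\epsilon))$ and $\Omega(\Lambda)$ calls. This closes all three gaps, and it also determines the complexity of WPO methods.

Our second answer concerns feasible sets known to lie in $\mB_D$. For these we determine the deterministic complexity in all parameters. It is governed by the ratio $\rho/k$. The instances of \cite{Garber} have $\rho=O(1)$, which explains the factor $1/k$ there, and this factor disappears at $\rho=k$. For example, in the nonsmooth case with $D=G/(2\alpha)$, the complexity is
\[
\Theta(\Lambda)\ \text{ if }k\le\sqrt\Lambda,\qquad
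\Theta(\Lambda^{3/2}/k)\ \text{ if }\sqrt\Lambda\le k\le\Lambda,\qquad
\Theta(\sqrt\Lambda)\ \text{ if }k\ge\Lambda .
\]
Table~\ref{tab:results} collects the results.

\begin{table}[t]
\centering\small
\caption{Number of $k$-fold sparse projections, in the worst case over the dimension. The last column holds for all $k\ge1$, once $\kappa,\Lambda,\rho$ and $\Delta_0/\epsilon$ exceed universal constants. In the third row, $G$ bounds the subgradients near $\mathcal L_0$ and $\Delta_0\le G^2/(128\alpha)$. In the fourth, $G$ bounds them on $\mB_D$ and $D\le G/(2\alpha)$.}
\label{tab:results}
\medskip
\setlength{\tabcolsep}{4pt}\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lllll@{}}
\toprule
Regime&Methods&Radius&Lower bound in \cite{Garber}&This work\\
\midrule
Smooth&randomized&any&$\Omega(\kappa/\log\kappa)$, $k=1$&$\Theta(\kappa\log(\Delta_0/\epsilon))$\\
Smooth&deterministic&$D$&$\Omega(\kappa/k)$&$\Theta(\sqrt\kappa\log\rho+\kappa\log(1+\rho/k))$\\
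\midrule
Nonsmooth&randomized&any&$\Omega(\Lambda/\log\Lambda)$, $k=1$&$\Theta(\Lambda)$\\
Nonsmooth&deterministic&$D$&$\Omega(\Lambda/k)$&$\Theta(\sqrt\Lambda+\Lambda\min\{1,\rho/k\})$\\
\bottomrule
\end{tabular}
\end{table}

Two limitations concern the randomized bounds. Their instances have polynomial dimension, whereas those of \cite{Garber} have nearly linear dimension. Also, for $k\ge3$ the radius of the hard set depends on the method, though not on its random seed. For randomized methods that know the radius, our bounds are tight for bounded $k$, and the general case remains open (Remark~\ref{rem:radius}).

We build on several earlier ideas. From \cite{Garber} we take the two objectives, the use of a chain whose later points look like the solution, the use of spheres of vertices, and the replacement argument behind Lemma~\ref{lem:plain}. Resisting oracles go back to \cite{NY}, and hiding a chain by a random rotation is standard \cite{WS,CDHS}. For recent lower bounds with linear minimization oracles, see \cite{GL,Pokutta}. Our main new device is to make each useful point require all $k$ vertices of a simplex, so that no vertex is left over for the solution.

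Our algorithm uses the accelerated scheme of \cite{AT,Tseng}, with Moreau smoothing in the nonsmooth case as in \cite{MOPES}. Its analysis exchanges the lightest vertices of a sparse point, an idea used for sparse vectors in \cite{SSZ}. The benefit of projecting onto a larger sparsity level is known for hard thresholding \cite{JTK,LB}. Acceleration with sparse projections was obtained in \cite{GarberAFW} under complementarity conditions, which we do not assume.

\subsection{Organization of the paper}
Section~\ref{sec:det} proves the deterministic lower bounds for sets of given radius (Theorems~\ref{thm:det-ns} and~\ref{thm:det-sm}). Section~\ref{sec:rand} proves the randomized lower bounds that are independent of $k$ (Theorems~\ref{thm:rand-ns} and~\ref{thm:rand-sm}). Section~\ref{sec:upper} gives the algorithm that matches Section~\ref{sec:det} (Theorems~\ref{thm:up-sm} and~\ref{thm:up-ns}).

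\section{Deterministic Lower Bounds}\label{sec:det}
In all our lower bounds $s=1$, the vertex set is compact, and the method knows $f$ and all numerical parameters of the problem class. First-order calls are therefore free. Queries are unrestricted, and an infeasible output has $F=+\infty$. We first set up the objectives and the chain, which are also used in Section~\ref{sec:rand}.

Write points as $\w=(\x,\z)\in\reals^m\times\reals^m$. Call $\mK$ \emph{$\lambda$-admissible with target} $\s^*=(\u,0)$ if $\s^*$ is a vertex of $\mK$ and
\[
\ip{\g}{\w-\s^*}\ge0\quad\text{for all }\w\in\mK,\qquad\text{where }\g:=(\u,\lambda\u).
\]
In Section~\ref{sec:rand}, $\w$ may have a third block. That block is zero in $\s^*$ and $\g$, and the next lemma applies unchanged.

\begin{lemma}\label{lem:obj}
Let $\mK$ be $\lambda$-admissible with $\norm{\s^*}\le R$, and let $f$ be one of
\begin{align*}
f_{\rm ns}(\w)&:=\tfrac\alpha2\norm\w^2+\tfrac G2\norm\z,&&\text{with }\lambda=G/(2\alpha R),\\
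f_{\rm sm}(\w)&:=\tfrac\alpha2\norm\w^2+\tfrac\alpha2\norm{\x+2\lambda\z}^2,&&\text{with }\lambda=\sqrt{\kappa-2}/2 .
\end{align*}
Then $f$ is $\alpha$-strongly convex and $F(\w)-F(\s^*)\ge\frac\alpha2\norm{\w-\s^*}^2$ for all $\w$. Moreover, $f_{\rm sm}$ is $\beta$-smooth, and the subgradients of $f_{\rm ns}$ have norm at most $G$ on $\mB_{G/(2\alpha)}$.
\end{lemma}
\begin{proof}
The Hessian of $f_{\rm sm}$ has eigenvalues $\alpha$ and $\alpha(2+4\lambda^2)=\beta$. Subgradients of $f_{\rm ns}$ have norm at most $\alpha\norm\w+G/2$. We have $\nabla f_{\rm sm}(\s^*)=2\alpha\g$, and $\alpha\g\in\partial f_{\rm ns}(\s^*)$ because $\alpha\lambda\norm\u\le G/2$. Strong convexity and admissibility now give the growth inequality.
\end{proof}

A \emph{chain} is specified by $N\ge0$, $\delta\in(0,1/2]$, $r_1>0$ and orthonormal vectors $\q_1,\dots,\q_{N+1}\in\reals^m$. We put
\begin{gather*}
r_t:=r_1(1-\delta)^{(t-1)/2},\qquad b_t:=\sqrt\delta\,r_t\ \ (t\le N),\qquad b_{N+1}:=r_{N+1},\\
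\v_t:=\sum_{j<t}b_j(\q_j,0),\qquad \s^*:=\v_{N+2}.
\end{gather*}
For $t\le N+1$ we have $\sum_{j\ge t}b_j^2=r_t^2$. Together with $1-\delta\ge e^{-2\delta}$, this gives
\begin{equation}\label{eq:chain}
\norm{\s^*}=r_1,\quad \norm{\v_t}^2=r_1^2-r_t^2,\quad
\ip{\g}{\v_t-\s^*}=-r_t^2,\quad r_{N+1}\ge r_1e^{-\delta N}.
\end{equation}

\subsection{The resisting construction}
Each answer of our oracle reveals only one new vector $\q_t$. After the interaction, we make each answer the barycenter of a simplex with $k$ vertices, which extends in directions orthogonal to all queries. A point of $\mC_k$ that mixes two simplices, or a simplex and the target, must omit some vertices. It then acquires a component in these unseen directions. The function $Q_t$ below is a lower estimate of the resulting cost.

\begin{theorem}[Deterministic geometric lower bound]\label{thm:det}
Fix $k\ge1$, $\lambda\ge4$, $0<r<R\le M$, and an integer $T\ge0$ with
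\begin{equation}\label{eq:T}
T\le\frac1\delta\log\frac Rr,\qquad\text{where}\quad
\frac1\delta:=\max\Big\{\frac\lambda2,\ \frac{\lambda^2}4\min\Big\{1,\frac{Mr}{kR^2}\Big\}\Big\}.
\end{equation}
Let $m=(k+3)(T+1)$. For every deterministic method making at most $T$ projections onto $\mC_k$, there are a $\lambda$-admissible polytope $\mK\subseteq\mB_{2M}\subset\reals^{2m}$ with $\norm{\s^*}\le R$ and a tie-breaking rule for which the output satisfies $\norm{\widehat\w-\s^*}\ge r$.
\end{theorem}

\begin{proof}
We may assume that the method makes exactly $T$ distinct queries $\y_1,\dots,\y_T$.

\emph{Parameters.} Note that $4/\lambda^2\le\delta\le1/2$. Take the chain with $N=T$ and $r_{T+1}=r$, leaving the vectors $\q_t$ to be chosen. By \eqref{eq:chain} and \eqref{eq:T}, $r_1\le R$. Define
\[
\gamma:=\frac{Mr}{2k},\qquad a_t:=\frac{r_t}{\lambda}\sqrt{\frac2\delta}\quad(t\le T+1).
\]
Then $a_t^2\le r_t^2/2$, and for $t\le T$,
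\begin{equation}\label{eq:params}
a_t^2-a_{t+1}^2\le b_t^2,\qquad
\frac{\lambda a_tb_t}{\sqrt2}=r_t^2,\qquad
a_t^2\le\gamma+\frac{a_tb_t}{\sqrt2}.
\end{equation}
The first two relations follow by substitution. For the third, if $\delta=2/\lambda$ then $a_t=b_t/\sqrt2$. Otherwise $1/\delta\le\lambda^2Mr/(4kR^2)$, and so $a_t^2\le\gamma$.

\emph{The answers.} Suppose $\c_1,\dots,\c_{t-1}$ have been returned. For a probability vector $\mu=(\mu_0,\dots,\mu_{t-1})$ let
\begin{gather*}
P_t(\mu):=\mu_0\v_t+\sum_{j=1}^{t-1}\mu_j\c_j,\qquad
Q_t(\mu):=\gamma(1-\norm\mu^2)+a_t^2\mu_0^2,\\
\Phi_t(\y,\mu):=\norm{\y-P_t(\mu)}^2+Q_t(\mu).
\end{gather*}
On receiving $\y_t$, choose a unit vector $\q_t$ orthogonal to $\q_1,\dots,\q_{t-1}$ and to both blocks of $\y_1,\dots,\y_t$. Let $\mu^t$ minimize $\Phi_t(\y_t,\cdot)$ over probability vectors, and return
\[
\c_t:=P_t(\mu^t)+\frac{h_t}{\sqrt2}(\q_t,\q_t),\qquad
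\text{where }h_t:=\sqrt{Q_t(\mu^t)}\ge a_t\mu^t_0 .
\]
By orthogonality,
\begin{equation}\label{eq:value}
\norm{\y_t-\c_t}^2=\min_\mu\Phi_t(\y_t,\mu).
\end{equation}

\emph{The polytope.} Once $\widehat\w$ is known, choose orthonormal vectors $\q_{T+1}$ and $\e_{t,i}$ ($t\le T$, $i\le k$), orthogonal to $\q_1,\dots,\q_T$ and to both blocks of every query and of $\widehat\w$. This is possible because $m=(1+kT)+T+2(T+1)$. Let $\mK$ be the convex hull of $\s^*$ and the points
\[
\s_{t,i}:=\c_t+M\Big(\e_{t,i}-\frac1k\sum_{l=1}^k\e_{t,l},\ 0\Big).
\]
Comparing components along $(\q_{T+1},0)$ gives $\norm{\widehat\w-\s^*}\ge r$.

All the listed points are vertices. The target is exposed by $(\q_{T+1},0)$, and for $k\ge2$ the point $\s_{t,i}$ is exposed by $(\e_{t,i},0)$. For $k=1$ we have $\s_{t,1}=\c_t$. If $h_t=0$, then $\c_t$ repeats an earlier answer. The answers with $h_t>0$, followed by $\s^*$, each involve a new vector $\q_t$, so they are linearly independent and hence vertices. In all cases $\c_t=\frac1k\sum_i\s_{t,i}\in\mC_k$.

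\emph{Admissibility.} By \eqref{eq:chain},
\[
\ip{\g}{\c_t-\s^*}=\sum_{j=1}^{t-1}\mu^t_j\ip{\g}{\c_j-\s^*}-\mu_0^tr_t^2+\frac{(1+\lambda)b_th_t}{\sqrt2}.
\]
The last term is at least $\mu^t_0r_t^2$ by \eqref{eq:params}, so the left side is nonnegative by induction. Since $\s_{t,i}-\c_t$ is orthogonal to $\g$, the set $\mK$ is $\lambda$-admissible.

\emph{Radius.} Let $\mathbf 1_j$ be the point mass at $j$. Minimality gives $\Phi_t(\y_t,\mu^t)\le\sum_j\mu^t_j\Phi_t(\y_t,\mathbf 1_j)$. The difference $\Phi_t(\y_t,\cdot)-\Phi_t(0,\cdot)$ is affine, so the same inequality holds with $0$ in place of $\y_t$. It then reads
\[
\norm{\c_t}^2\le\mu_0^t(\norm{\v_t}^2+a_t^2)+\sum_{j=1}^{t-1}\mu_j^t\norm{\c_j}^2 .
\]
Since $\norm{\v_t}^2+a_t^2\le R^2$, induction gives $\norm{\c_t}\le R$. Hence $\mK\subseteq\mB_{2M}$.

\emph{Exactness of the answers.} We prove two inequalities:
\begin{align}
\min_\nu\Phi_{t+1}(\y_j,\nu)&\ge\min_\mu\Phi_t(\y_j,\mu)&&(j\le t\le T),\label{eq:mono}\\
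\norm{\y_j-\w}^2&\ge\min_\nu\Phi_{T+1}(\y_j,\nu)&&(j\le T,\ \w\in\mC_k).\label{eq:terminal}
\end{align}
Together with \eqref{eq:value}, they show that $\c_j$ is a point of $\mC_k$ nearest to $\y_j$. As the queries are distinct, the answers then agree with a single tie-breaking rule, and the theorem follows.

For \eqref{eq:mono}, write $\nu=(\nu',p)$ with $p=\nu_t$, and let $\widetilde\nu:=\nu'+p\mu^t$, which is a probability vector. Direct expansion gives
\begin{align*}
P_{t+1}(\nu)-P_t(\widetilde\nu)&=\nu_0b_t(\q_t,0)+\frac{ph_t}{\sqrt2}(\q_t,\q_t),\\
Q_{t+1}(\nu)-Q_t(\widetilde\nu)&=2\gamma p\ip{\nu'}{\mu^t}-p^2h_t^2+(a_{t+1}^2-a_t^2)\nu_0^2-2a_t^2p\nu_0\mu_0^t .
\end{align*}
The vector in the first line is orthogonal to $\y_j-P_t(\widetilde\nu)$, and its squared norm is $\nu_0^2b_t^2+\sqrt2p\nu_0b_th_t+p^2h_t^2$. Using $\ip{\nu'}{\mu^t}\ge\nu_0\mu_0^t$ and $h_t\ge a_t\mu_0^t$, we obtain
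\[
\Phi_{t+1}(\y_j,\nu)-\Phi_t(\y_j,\widetilde\nu)
\ge\nu_0^2(b_t^2+a_{t+1}^2-a_t^2)+2p\nu_0\mu_0^t\Big(\gamma+\frac{a_tb_t}{\sqrt2}-a_t^2\Big).
\]
Both terms are nonnegative by \eqref{eq:params}.

For \eqref{eq:terminal}, write $\w=\nu_0\s^*+\sum_{t,i}\pi_{t,i}\s_{t,i}$ as a convex combination with at most $k$ nonzero weights. Put
\[
\nu_t:=\sum_i\pi_{t,i},\qquad \omega:=1-\nu_0,\qquad S:=\omega^2-\sum_{t\ge1}\nu_t^2\ge0 .
\]
Orthogonality gives $\norm{\y_j-\w}^2=\norm{\y_j-P_{T+1}(\nu)}^2+A$, where
\[
A=r^2\nu_0^2+M^2\Big(\sum_{t,i}\pi_{t,i}^2-\frac1k\sum_{t\ge1}\nu_t^2\Big).
\]
We must show that $A$ is at least $Q_{T+1}(\nu)=\gamma S+2\gamma\nu_0\omega+a_{T+1}^2\nu_0^2$. If $\nu_0=0$, then $\sum\pi_{t,i}^2\ge1/k$, so $A\ge M^2S/k\ge\gamma S$, as required. If $\nu_0>0$, then at most $k-1$ of the $\pi_{t,i}$ are nonzero. Cauchy--Schwarz then gives $\sum\pi_{t,i}^2\ge\omega^2(k^{-1}+k^{-2})$; for $k=1$ both sides are zero. Therefore
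\[
A\ge\frac{M^2}kS+\Big(\frac{M^2\omega^2}{k^2}+\frac{r^2\nu_0^2}2\Big)+\frac{r^2\nu_0^2}2
\ge\gamma S+2\gamma\nu_0\omega+a_{T+1}^2\nu_0^2,
\]
where the middle term is bounded by the AM--GM inequality.
\end{proof}

\subsection{The deterministic lower bounds}
In both applications we take $M=D/2$ and $r=2\sqrt{\epsilon/\alpha}$, so that $M/r=\rho/4$. By Lemma~\ref{lem:obj}, an output at distance at least $r$ from $\s^*$ has error at least $2\epsilon$. A method that guarantees error $\epsilon$ must thus make more than $\delta^{-1}\log(R/r)$ calls.

\begin{theorem}[The nonsmooth case]\label{thm:det-ns}
Let $k\ge1$, $\Lambda\ge1024$, $\rho\ge8$ and $D\le G/(2\alpha)$. Consider polytopes $\mK\subseteq\mB_D$ and $\alpha$-strongly convex objectives that are minimized at a vertex and have subgradients of norm at most $G$ on $\mB_D$. A deterministic method that guarantees error $\epsilon$ on this class requires
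\[
\Omega\big(\sqrt\Lambda+\Lambda\min\{1,\rho/k\}\big)
\]
calls to the $k$-fold sparse projection oracle.
\end{theorem}
\begin{proof}
Use $f_{\rm ns}$ and Theorem~\ref{thm:det} with $R=2r\le M$. Then $\lambda=\sqrt\Lambda/8\ge4$ and
\[
\frac1\delta\log\frac Rr=\log2\cdot\max\Big\{\frac{\sqrt\Lambda}{16},\ \frac\Lambda{256}\min\Big\{1,\frac\rho{16k}\Big\}\Big\}.\qedhere
\]
\end{proof}

\begin{theorem}[The smooth case]\label{thm:det-sm}
Let $k\ge1$, $\kappa\ge66$ and $\rho\ge8$. Consider polytopes $\mK\subseteq\mB_D$ and $\alpha$-strongly convex, $\beta$-smooth quadratics that are minimized at a vertex. A deterministic method that guarantees error $\epsilon$ on this class requires
\[
\Omega\big(\sqrt\kappa\log\rho+\kappa\log(1+\rho/k)\big)
\]
calls to the $k$-fold sparse projection oracle.
\end{theorem}
\begin{proof}
Use $f_{\rm sm}$, for which $\lambda=\sqrt{\kappa-2}/2\ge4$. Theorem~\ref{thm:det} with $R=M$ gives the lower bound $\frac\lambda2\log(\rho/4)$.

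Next let $\xi:=M/(kr)=\rho/(4k)$ and $R:=r\sqrt{2+\xi}$. Since $M/r\ge2$, we have $R\le M$. Theorem~\ref{thm:det} now gives the lower bound
\[
\frac{\lambda^2}8\cdot\frac{\xi}{2+\xi}\log(2+\xi)\ \ge\ \frac{\lambda^2}{40}\log(1+\xi)\ \ge\ \frac{\lambda^2}{160}\log\Big(1+\frac\rho k\Big).
\]
The first inequality uses $\xi/(2+\xi)\ge\min\{1,\xi\}/3$ and $\log(1+\xi)\le\xi$. The larger of the two lower bounds is at least half their sum.
\end{proof}

\section{Randomized Lower Bounds}\label{sec:rand}
Against a randomized method the instance must be fixed in advance, and hidden directions can no longer be exactly orthogonal to the queries. This causes two difficulties. A long random query may favor a point far along the chain. We prevent this by replacing each point with a small sphere, giving earlier points larger spheres. A random query may also reveal the directions of a simplex. We prevent this by thickening the simplices, so that the oracle returns the corresponding part of the query unchanged.

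A randomized method chooses its queries and its output as measurable functions of a seed, the initial point and the previous answers.

\subsection{The randomized construction}
Fix $\lambda\ge4$ and $R>0$, and let
\[
\delta:=4/\lambda^2,\qquad \ell_0:=\lceil1/\delta\rceil,\qquad N\ge\ell_0,\qquad d:=120^2N^7,\qquad m:=(N+1)(d+1).
\]
Split a uniformly random orthonormal basis of $\reals^m$ into vectors $\q_t$ and bases of $d$-dimensional subspaces $E_t$, for $t\le N+1$. We call $(\q_t,E_t)$ the data of \emph{level} $t$. Take the chain with $r_1=R$. For $t\le N$ set
\[
\s_t:=\v_t+\frac{r_t}2(0,\q_t),\qquad \eta_t:=\frac{b_t}2,
\]
and set $\s_{N+1}:=\s^*$ and $\eta_{N+1}:=0$. Define
\[
\mS_t:=\s_t+\{\p\in E_t\times E_t:\norm\p=\eta_t\},\qquad
\mD_t:=\conv\mS_t,\qquad \mK:=\conv\bigcup_{t\le N+1}\mS_t .
\]
The vertex set of $\mK$ is $\bigcup_t\mS_t$: the point $\s_t+\p\in\mS_t$ with $t\le N$ is exposed by $\p$, and $\s^*$ is exposed by $(\q_{N+1},0)$. For $t\le N$ and $\c\in\mS_t$ we have $\ip\g{\c-\s^*}=-r_t^2+\lambda b_tr_t/2=0$, so $\mK$ is $\lambda$-admissible. Orthogonality and the identity $\norm{\s_t}^2=R^2-\frac34r_t^2$ for $t\le N$ give
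\begin{align}
\norm{\c'}^2&\ge\norm\c^2+b_t^2/2&&(\c\in\mD_t,\ \c'\in\mD_{t+1}),\label{eq:gap}\\
\ip\c{\c'}&=R^2-r_i^2&&(\c\in\mD_i,\ \c'\in\mD_j,\ i<j).\label{eq:gram}
\end{align}
In particular $\mK\subseteq\mB_R$. Let $\psi_t(\y):=\max_{\c\in\mS_t}\ip\y\c$. We call $\y$ \emph{$\ell$-good} if
\[
\psi_{\ell+1}(\y)\ge\psi_{\ell+2}(\y)\ge\dots\ge\psi_{N+1}(\y).
\]

\begin{lemma}\label{lem:good}
Let $\ell<N$. Conditionally on the data of levels $1,\dots,\ell$, any fixed $\y\in\reals^{2m}$ is $\ell$-good with probability at least $1-1/(10N)$.
\end{lemma}
\begin{proof}
The remaining data come from a uniformly random basis of the orthogonal complement $U$ of the first $\ell$ levels. Let $m'=\dim U$, and let $\sigma\sqrt{m'}$ be the norm of the projection of $\y$ onto $U\times U$. If $\sigma=0$, all the values $\psi_j(\y)$ with $j>\ell$ coincide. Assume $\sigma>0$.

For $j>\ell$, let $Y_j$ be the norm of the projection of $\y$ onto $E_j\times E_j$. The squared norm of the projection of a unit vector of $U$ onto $E_j$ has the $\mathrm{Beta}(\frac d2,\frac{m'-d}2)$ law, with mean $d/m'$ and standard deviation at most $\sqrt{2d}/m'$. Summing over the two blocks gives $\E|Y_j^2-d\sigma^2|\le\sqrt{2d}\,\sigma^2$, and hence $\E|Y_j-\sqrt d\,\sigma|\le\sqrt2\,\sigma$.

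Fix $\ell<j\le N$. The vector $\s_j-\s_{j+1}$ is a combination of vectors $(\q_i,0)$ and $(0,\q_i)$ with $i\in\{j,j+1\}$, and its absolute coefficients sum to at most $2r_j$. The inner product of $\y$ with each of these vectors has expected absolute value at most $\sigma$. Since $\psi_j(\y)=\ip\y{\s_j}+\eta_jY_j$ and $\eta_{j+1}\le\eta_j\le r_j/4$, it follows that
\[
\psi_j(\y)-\psi_{j+1}(\y)=(\eta_j-\eta_{j+1})\sqrt d\,\sigma+X_j,\qquad \E|X_j|\le3r_j\sigma .
\]
Also $\eta_j-\eta_{j+1}\ge\delta^{3/2}r_j/4\ge N^{-3/2}r_j/4$. By Markov's inequality, the difference is negative with probability at most $12N^{3/2}/\sqrt d=1/(10N^2)$. A union bound over $j$ finishes the proof.
\end{proof}

On the set $\mK$, a good query advances by at most $k$ levels.

\begin{lemma}\label{lem:plain}
If $\y$ is $\ell$-good and $\ell+k\le N$, then every point of $\mC_k$ nearest to $\y$ is a convex combination of at most $k$ points of $\mS_1\cup\dots\cup\mS_{\ell+k}$.
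\end{lemma}
\begin{proof}
Represent a nearest point by at most $k$ vertices and group them by level, obtaining $\w=\sum_j\mu_j\c_j$ with $\c_j\in\mD_j$. Suppose a level above $\ell+k$ is used. Since at most $k$ levels are used, some $j>\ell$ has $\mu_j=0<\mu_{j+1}$. Replace $\c_{j+1}$ by a maximizer of $\ip\y\cdot$ on $\mS_j$. The new point lies in $\mC_k$, and its inner product with $\y$ is no smaller. In the expansion of its squared norm, no cross term increases, by \eqref{eq:gram}, and one diagonal term strictly decreases, by \eqref{eq:gap}. So it is strictly closer to $\y$, a contradiction.
\end{proof}

For $k\ge3$ we now lift $\mK$ so that a query advances by only one level. Let $W=W_1\oplus\dots\oplus W_N$ be an orthogonal sum of copies of $\{\p\in\reals^k:\sum_ip_i=0\}$. Let $\p_{t,i}\in W_t$ be the copy of $\e_i-\mathbf 1/k$, where $\e_i$ is the $i$th coordinate vector and $\mathbf 1$ is the all-ones vector. For $H>0$ put
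\[
\omega_0:=\frac{b_N^2}{10R^2}\le\frac1{40},\qquad M:=\frac{kN(2H+3R)}{\omega_0}.
\]
Define $\mK^H\subset\reals^{2m}\times W$ as the convex hull of $(\s^*,0)$ and the points
\begin{equation}\label{eq:lift}
(\c,\ M\p_{t,i}+\h),\qquad t\le N,\quad i\le k,\quad \c\in\mS_t,\quad \h\in W\cap W_t^\perp,\quad\norm\h=H .
\end{equation}
The points of $\mK^H$ lying above a vertex $\c\in\mS_t$, $t\le N$, form a face, which is the product of a simplex and a ball. Hence the vertices of $\mK^H$ are exactly $(\s^*,0)$ and the points \eqref{eq:lift}. Admissibility is inherited from $\mK$. Write $\mC_k^H$ for the set of convex combinations of at most $k$ vertices of $\mK^H$.

\begin{lemma}\label{lem:lift}
Let $k\ge3$, and let $\y'\in W$ satisfy $\norm{\y'}\le H$.
\begin{enumerate}
\item[(i)] $(\c,\y')\in\mC_k^H$ for all $t\le N$ and $\c\in\mD_t$.
\item[(ii)] If $\y$ is $\ell$-good and $\ell<N$, then the points of $\mC_k^H$ nearest to $(\y,\y')$ are exactly the points $(\c,\y')$ with $\c$ nearest to $\y$ in $\mD_1\cup\dots\cup\mD_{\ell+1}$.
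\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\y'_t$ be the $W_t$-component of $\y'$, and put $\pi:=\mathbf 1/k+\y_t'/M$. Since $M\ge2kH$ and $k\ge3$, this is a probability vector with entries at most $1/2$. It satisfies $\sum_i\pi_iM\p_{t,i}=\y'_t$.

In dimension at least two, the sums $\sum_i\pi_i\u_i$ over unit vectors $\u_i$ fill the unit ball. Indeed, they form a connected, rotation-invariant set that contains a unit vector. This set also contains $0$, because lengths none of which exceeds the sum of the others are the sides of a closed planar polygon. We can therefore choose $\c_i\in\mS_t$, and $\h_i\in W\cap W_t^\perp$ of norm $H$, such that $\sum_i\pi_i\c_i=\c$ and $\sum_i\pi_i\h_i=\y'-\y'_t$. Then $\sum_i\pi_i(\c_i,M\p_{t,i}+\h_i)=(\c,\y')$.

(ii) Let $A:=\dist(\y,\mD_1\cup\dots\cup\mD_{\ell+1})^2$. By (i), the stated points belong to $\mC_k^H$, and their squared distance from the query is $A$. Goodness and \eqref{eq:gap} give $\dist(\y,\mD_{j+1})^2\ge\dist(\y,\mD_j)^2+b_j^2/2$ for $\ell<j\le N$. Thus
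\begin{equation}\label{eq:margin}
\dist(\y,\mD_j)^2\ge A+b_N^2/2\qquad(\ell+2\le j\le N+1).
\end{equation}
This settles the claim for combinations of vertices from a single level, where the target counts as level $N+1$.

Now let $(\w,\w')\in\mC_k^H$ use at least two levels. Write $\w=\sum_j\mu_j\c_j$, where $\mu_j$ is the total weight of level $j$ and $\c_j\in\mD_j$, and let $\omega:=1-\mu_{N+1}$. We have
\[
\sum_j\mu_j\norm{\c_j-\w}^2\le\sum_j\mu_j\norm{\c_j-\s^*}^2\le4R^2\omega .
\]
Together with \eqref{eq:margin} for $j=N+1$, this yields
\[
\norm{\y-\w}^2=\sum_j\mu_j\norm{\y-\c_j}^2-\sum_j\mu_j\norm{\c_j-\w}^2
\ge A+(1-\omega)\frac{b_N^2}2-4R^2\omega .
\]
If $\omega\le\omega_0$, the right side exceeds $A$. Otherwise some $t\le N$ has $\mu_t\ge\omega_0/N$. At most $k-1$ vertices come from level $t$, so some index $i$ is absent at that level. The terms $M\p_{t,l}$ then contribute exactly $-M\mu_t/k$ to coordinate $(t,i)$ of $\w'$. The terms $\h$ contribute at most $H$ in absolute value. Hence
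\[
\norm{\w'-\y'}\ge M\mu_t/k-2H\ge3R,
\]
and the total squared distance is at least $A-4R^2+9R^2>A$.
\end{proof}

The answers in part (ii) do not depend on $H$ or $M$. This lets us choose $H$ after the distribution of the queries has been determined.

\begin{theorem}[Randomized geometric lower bound]\label{thm:rand}
Fix $k\ge1$, $T\ge0$, $\lambda\ge4$ and $R>0$. For every randomized method making at most $T$ calls to the $k$-fold sparse projection oracle, there are a $\lambda$-admissible set with $\norm{\s^*}=R$ and a feasible initial point $\w_{\rm in}$ such that, with probability at least $3/4$ over the seed,
\[
\norm{\widehat\w-\s^*}\ge\frac R8\,e^{-8T/\lambda^2}.
\]
The initial point has $\norm{\w_{\rm in}}\le R$, and its second block has $\norm{\z_{\rm in}}\le R/\lambda$. The dimension is $O((\lambda^2+T)^8+k(\lambda^2+T))$, and ties are broken lexicographically.
\end{theorem}
\begin{proof}
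For $k\le2$ use $\mK$ and set $p=k$. For $k\ge3$ use $\mK^H$, with $H$ to be chosen, and set $p=1$. Let $N:=\ell_0+pT$ and $\ell_t:=\ell_0+pt$. The initial point is $\w_{\rm in}:=\ell_0^{-1}\sum_{t\le\ell_0}\s_t$, with third block zero if $k\ge3$. It is feasible, by Lemma~\ref{lem:lift}(i) when $k\ge3$. Its norm is at most $R$, and $\norm{\z_{\rm in}}^2\le R^2/(4\ell_0)\le R^2/\lambda^2$.

Consider an \emph{ideal run}, in which call $t$ is answered as follows. For $k\le2$, project onto the convex combinations of at most $k$ points of $\bigcup_{j\le\ell_t}\mS_j$. For $k\ge3$, answer $(\y,\y')$ by $(\c,\y')$, where $\c$ is nearest to $\y$ in $\bigcup_{j\le\ell_t}\mD_j$. Break ties lexicographically. In this run, query $t$ depends only on the seed and the first $\ell_{t-1}$ levels. By Lemma~\ref{lem:good}, with probability at least $9/10$, the first two blocks of query $t$ form an $\ell_{t-1}$-good vector for every $t$.

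The ideal run does not involve $H$, and the largest norm of its queries is a finite random variable. Choose a constant $H>0$ that bounds this variable with probability at least $9/10$, over the seed and the basis. When both events occur, Lemmas~\ref{lem:plain} and~\ref{lem:lift} show by induction on $t$ that the real and ideal runs coincide.

The ideal output depends only on the seed and the first $N$ levels. Given these, $\q_{N+1}$ is uniform on the unit sphere of a space $U$ of dimension $d+1$. Let $\e\in U$ be a unit vector whose span contains the projection onto $U$ of the first block of $\widehat\w$. Then
\[
\norm{\widehat\w-\s^*}^2\ge r_{N+1}^2\big(1-\ip{\e}{\q_{N+1}}^2\big).
\]
The squared inner product has mean $1/(d+1)$. So $\norm{\widehat\w-\s^*}\ge r_{N+1}/2$, except with probability at most $4/(3d)\le1/20$. By \eqref{eq:chain}, $\delta\ell_0\le5/4$ and $p\le2$,
\begin{equation}\label{eq:final}
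\frac{r_{N+1}}2\ge\frac R8\,e^{-4pT/\lambda^2}\ge\frac R8\,e^{-8T/\lambda^2}.
\end{equation}
The three failure probabilities sum to at most $1/4$. By averaging, some fixed basis satisfies the claim.
\end{proof}

\subsection{The randomized lower bounds}

\begin{theorem}[The nonsmooth case]\label{thm:rand-ns}
Let $k\ge1$ and $600\epsilon\le\Delta_0\le G^2/(128\alpha)$. For every randomized method making at most $\Lambda/25600$ calls to the $k$-fold sparse projection oracle, there is an instance on which $F(\widehat\w)-F^*>\epsilon$ with probability at least $3/4$. The objective is $\alpha$-strongly convex and is minimized at a vertex. The initial point has gap at most $\Delta_0$, and all subgradients at points within distance $\sqrt{2\Delta_0/\alpha}$ of $\mathcal L_0$ have norm at most $G$.
\end{theorem}
\begin{proof}
Use $f_{\rm ns}$ and Theorem~\ref{thm:rand} with $R=20\sqrt{\epsilon/\alpha}$. Then $\lambda^2=\Lambda/1600\ge48$. Since $F^*\ge0$, the initial gap is at most
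\[
\frac\alpha2R^2+\frac{GR}{2\lambda}=\frac32\alpha R^2=600\epsilon .
\]
By quadratic growth, a point within distance $\sqrt{2\Delta_0/\alpha}$ of $\mathcal L_0$ has norm at most $R+2\sqrt{2\Delta_0/\alpha}\le G/(2\alpha)$. The subgradient bound thus follows from Lemma~\ref{lem:obj}. Finally $16T/\lambda^2\le1$, so with probability at least $3/4$ the error is at least $\alpha R^2/(128e)=400\epsilon/(128e)>\epsilon$.
\end{proof}

\begin{theorem}[The smooth case]\label{thm:rand-sm}
Let $k\ge1$, $\kappa\ge66$ and $\Delta_0>0$. For every randomized method making at most $T$ calls to the $k$-fold sparse projection oracle, there is an instance on which, with probability at least $3/4$,
\[
F(\widehat\w)-F^*\ge\frac{\Delta_0}{640}\exp\Big(-\frac{64T}{\kappa-2}\Big).
\]
The objective is an $\alpha$-strongly convex, $\beta$-smooth quadratic minimized at a vertex, and the initial point has gap at most $\Delta_0$. In particular, reaching error $\epsilon\le\Delta_0/1280$ with probability above $1/4$ requires $\Omega(\kappa\log(\Delta_0/\epsilon))$ calls.
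\end{theorem}
\begin{proof}
Use $f_{\rm sm}$ and Theorem~\ref{thm:rand} with $R^2=\Delta_0/(5\alpha)$. The initial gap is at most $\frac\alpha2R^2+\frac\alpha2(3R)^2=\Delta_0$. By Lemma~\ref{lem:obj}, with probability at least $3/4$ the error is at least $\frac{\alpha R^2}{128}e^{-16T/\lambda^2}$. Substituting $\lambda^2=(\kappa-2)/4$ gives the claim.
\end{proof}

Theorems~\ref{thm:rand-ns} and~\ref{thm:rand-sm} match the upper bounds \eqref{eq:known} up to universal constants.

\begin{remark}[Randomized methods that know the radius]\label{rem:radius}
The proof of Theorem~\ref{thm:rand} also works with the unlifted set $\mK\subseteq\mB_R$ and $p=k$, for every $k$. It then gives the first inequality in \eqref{eq:final}. Take $R=D$ in the smooth case and $R=20\sqrt{\epsilon/\alpha}$ in the nonsmooth case. Once $\kappa,\Lambda,\rho$ exceed universal constants, this yields randomized lower bounds $\Omega((\kappa/k)\log\rho)$ and $\Omega(\Lambda/k)$ for sets in $\mB_D$, where $D\le G/(2\alpha)$ in the nonsmooth case. These are tight for bounded $k$. We do not know whether the bounds of Theorems~\ref{thm:det-ns} and~\ref{thm:det-sm} hold against randomized methods for all $k$.
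\end{remark}

\section{Sparse Projection-based Upper Bounds}\label{sec:upper}
We now match the bounds of Section~\ref{sec:det}. Here $\mK\subseteq\mB_D$ is any compact convex set, $s$ is arbitrary, and only quadratic growth is assumed, so the solution need not be unique. Put
\[
\tau:=4D/k .
\]
An exact projection $\v$ of $\y$ onto $\mK$ satisfies $\ip{\y-\v}{\x^*-\v}\le0$. The next lemma shows that a sparse projection violates this by at most $\tau\norm{\x^*-\v}$.

\begin{lemma}\label{lem:vi}
Let $\x^*\in\mC_s$, let $\v$ be a point of $\mC_{sk}$ nearest to $\y$, and let $a:=\norm{\x^*-\v}$. Then
\begin{equation}\label{eq:vi}
\ip{\y-\v}{\x^*-\v}\le\min\{a^2/2,\ \tau a\}.
\end{equation}
Consequently, if $\w$ is the projection of $\v$ onto a ball of radius $r$ that contains $\x^*$, then
\begin{equation}\label{eq:three}
\norm{\v-\y}^2+\norm{\w-\x^*}^2\le\norm{\x^*-\y}^2+4r\min\{r,\tau\}.
\end{equation}
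\end{lemma}
\begin{proof}
Every $\u\in\mC_{sk}$ satisfies
\begin{equation}\label{eq:near}
2\ip{\y-\v}{\u-\v}\le\norm{\u-\v}^2 .
\end{equation}
Taking $\u=\x^*$ gives the bound $a^2/2$, which proves \eqref{eq:vi} if $a\le2\tau$. Suppose $a>2\tau$. Since $a\le2D$, this forces $k\ge2$.

Write $\v$ as a convex combination of $sk$ vertices, allowing zero weights. The $s$ smallest weights sum to at most $1/k$. Deleting them and renormalizing gives $\v'\in\mC_{s(k-1)}$ with $\norm{\v'-\v}\le2D/k=\tau/2$. For all small $\theta$ of either sign, $\v+\theta(\v'-\v)$ is a convex combination of the original $sk$ vertices. Hence \eqref{eq:near} implies $\ip{\y-\v}{\v'-\v}=0$. Now take $\theta=\tau/(2a)$ and $\u=(1-\theta)\v'+\theta\x^*\in\mC_{sk}$. Then \eqref{eq:near} gives
\[
2\theta\ip{\y-\v}{\x^*-\v}\le(\tau/2+\theta a)^2=\tau^2,
\]
which proves \eqref{eq:vi}.

Let $\chi(a):=\max\{0,a^2-2\tau a\}$. Inequality \eqref{eq:vi} says that $\norm{\v-\y}^2+\chi(a)\le\norm{\x^*-\y}^2$. The function $\chi$ is nondecreasing on $[0,\infty)$, and $b:=\norm{\w-\x^*}\le\min\{a,2r\}$. Therefore
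\[
\chi(a)\ge\chi(b)=b^2-\min\{b^2,2\tau b\}\ge b^2-4r\min\{r,\tau\},
\]
which proves \eqref{eq:three}.
\end{proof}

Algorithm~\ref{alg:stage} is an accelerated gradient method with one added step: each oracle answer is projected onto a small ball before it serves as the next proximal center. The output is an average of the oracle answers themselves, so it is feasible.

\begin{algorithm}[t]
\caption{One stage of the accelerated sparse projection method}\label{alg:stage}
\begin{algorithmic}[1]
\Require convex $L$-smooth function $\phi$, center $\c\in\mB_D$, radius $r>0$
\State $T\gets\big\lceil8\sqrt{L/\alpha}+256(L/\alpha)\min\{1,\tau/r\}\big\rceil$,\quad $\zeta\gets\alpha r^2/(64D)$
\State $\x_0\gets\c$,\quad $\w_0\gets\c$
\For{$t=1,\dots,T$}
\State $\theta_t\gets2/(t+1)$,\quad $\p_t\gets(1-\theta_t)\x_{t-1}+\theta_t\w_{t-1}$
\State compute $\g_t$ with $\norm{\g_t-\nabla\phi(\p_t)}\le\zeta$
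\State $\v_t\gets$ the $k$-fold sparse projection of $\w_{t-1}-\frac t{2L}\g_t$
\State $\x_t\gets(1-\theta_t)\x_{t-1}+\theta_t\v_t$
\State $\w_t\gets$ the projection of $\v_t$ onto $\{\w:\norm{\w-\c}\le r\}$
\EndFor
\State\Return $\x_T$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:stage}
If $\x^*\in\mC_s$ and $\norm{\c-\x^*}\le r$, then Algorithm~\ref{alg:stage} returns $\x_T\in\mK$ with $\phi(\x_T)-\phi(\x^*)\le3\alpha r^2/32$.
\end{lemma}
\begin{proof}
Since $\theta_1=1$, the point $\x_T$ is a convex combination of $\v_1,\dots,\v_T\in\mK$. Let $h_t:=\phi(\x_t)-\phi(\x^*)$, which may have either sign. Smoothness and convexity at $\p_t$, with $\x_t-\p_t=\theta_t(\v_t-\w_{t-1})$, give
\[
h_t\le(1-\theta_t)h_{t-1}+\theta_t\ip{\nabla\phi(\p_t)}{\v_t-\x^*}+\frac{L\theta_t^2}2\norm{\v_t-\w_{t-1}}^2 .
\]
Multiplying by $t(t+1)$ and using $\norm{\v_t-\x^*}\le2D$, we get
\[
t(t+1)h_t\le(t-1)t\,h_{t-1}+4tD\zeta+2L\Big[\frac tL\ip{\g_t}{\v_t-\x^*}+\norm{\v_t-\w_{t-1}}^2\Big].
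\]
Expanding \eqref{eq:three} at $\y=\w_{t-1}-\frac t{2L}\g_t$ bounds the bracket by
\[
\norm{\w_{t-1}-\x^*}^2-\norm{\w_t-\x^*}^2+4r\min\{r,\tau\}.
\]
Summing over $t$ and dividing by $T(T+1)$ yields
\[
h_T\le\frac{2Lr^2}{T^2}+\frac{8Lr\min\{r,\tau\}}T+2D\zeta .
\]
By the choice of $T$ and $\zeta$, each term is at most $\alpha r^2/32$.
\end{proof}

The full method runs stages $j=0,\dots,J$ with radii $r_j:=2^{-j}D$, where $J$ is the first index with $\alpha r_J^2/8\le\epsilon$. For $\rho\ge2$ we have $2^J\le\rho$. The first center is the origin, and each later center is the output of the preceding stage. Stage $j$ uses a convex $L_j$-smooth function $\phi_j$ satisfying
\begin{equation}\label{eq:approx}
f-\alpha r_j^2/32\le\phi_j\le f\qquad\text{on }\mK .
\end{equation}
Suppose the center of stage $j$ is within $r_j$ of $\mX^*$, as is true for $j=0$. By Lemma~\ref{lem:stage} and \eqref{eq:approx}, its output is feasible and has error at most $\alpha r_j^2/8$. By quadratic growth, that output is within $r_{j+1}$ of $\mX^*$. By induction, the last output has error at most $\epsilon$. It remains to choose $\phi_j$ and count the calls.

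\subsection{The smooth case}
\begin{theorem}\label{thm:up-sm}
Let $f$ be convex and $\beta$-smooth, with $\kappa\ge1$ and $\rho\ge2$. For all $s,k\ge1$, the method finds a feasible point of error at most $\epsilon$ using
\[
O\big(\sqrt\kappa\log\rho+\kappa\log(1+\rho/k)\big)
\]
$k$-fold sparse projections and the same number of gradients.
\end{theorem}
\begin{proof}
Take $\phi_j=f$, $L_j=\beta$ and exact gradients. Stage $j$ makes $O(\sqrt\kappa+\kappa\min\{1,2^j/k\})$ calls, and there are $O(\log\rho)$ stages. For $u\ge0$,
\[
\log(1+2u)-\log(1+u)\ge\frac u{1+2u}\ge\frac13\min\{1,u\}.
\]
Telescoping gives $\sum_{j=0}^J\min\{1,2^j/k\}\le3\log(1+2\rho/k)\le6\log(1+\rho/k)$.
\end{proof}

\subsection{The nonsmooth case}
\begin{theorem}\label{thm:up-ns}
Let $f$ be convex with subgradients of norm at most $G$ on $\mB_D$, where $D\le G/\alpha$ and $\rho\ge2$. For all $s,k\ge1$, the method finds a feasible point of error at most $\epsilon$ using
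\[
O\big(\sqrt\Lambda+\Lambda\min\{1,\rho/k\}\big)
\]
$k$-fold sparse projections and finitely many subgradient calls in $\mB_D$.
\end{theorem}
\begin{proof}
Let $L_j:=16G^2/(\alpha r_j^2)$ and take the Moreau envelope
\[
\phi_j(\x):=\min_{\u\in\mB_D}\Big\{f(\u)+\frac{L_j}2\norm{\u-\x}^2\Big\}.
\]
It is convex and $L_j$-smooth. Since $f$ is $G$-Lipschitz on $\mB_D$, we have $f-G^2/(2L_j)\le\phi_j\le f$ there, which gives \eqref{eq:approx}. The gradient of $\phi_j$ is $L_j(\x-\u(\x))$, where $\u(\x)$ is the minimizer. The projected subgradient method on $\mB_D$ solves this strongly convex problem to distance $\zeta/L_j$ in a number of steps determined by $G,D,L_j,\zeta$. It makes no sparse projections.

Now $1\le L_j/\alpha=16\Lambda4^j/\rho^2\le16\Lambda4^{j-J}$, and $\tau/r_j\le4\rho/k$. Stage $j$ therefore makes
\[
O\big(2^{j-J}\sqrt\Lambda+4^{j-J}\Lambda\min\{1,\rho/k\}\big)
\]
sparse projections. Summing the two geometric series proves the theorem.
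\end{proof}

We have not optimized the number of subgradient calls, which are free in this model. Theorems~\ref{thm:up-sm} and~\ref{thm:up-ns} match Theorems~\ref{thm:det-sm} and~\ref{thm:det-ns}, respectively, and so establish the two deterministic rows of Table~\ref{tab:results}.

\end{document}
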